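\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{Assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{Remark}{Remark}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf A Short Proof of the Convergence of\\ Self-Appraisals in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the continuous-time self-appraisal model of Chen, Liu, Belabbas, Xu and Ba\c{s}ar. Their theorem concerns a rooted network in which no agent gives more than half of her weight to one neighbor. It says that every trajectory in the unit simplex that does not start at a vertex converges to the same exponentially stable equilibrium, whose support is the set of roots. We give a short, elementary proof of the whole theorem. A scalar inequality brings all self-appraisals below one half. From then on, the velocity of a trajectory and the difference of two trajectories solve linear equations of the same form, and one estimate for these equations gives existence, uniqueness, stability and global convergence. The estimate also gives an explicit exponential rate.
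\end{abstract}

\section{Introduction}

The members of a social network form opinions about their own importance as well as about the issues they discuss. In the classical model of DeGroot~\cite{DeGroot}, the weight that an agent places on herself is fixed. The DeGroot-Friedkin model~\cite{DF} revises this weight after each issue, according to the influence the agent has had, and the variant in~\cite{Xu} revises it after each round of discussion.

Chen, Liu, Belabbas, Xu and Ba\c{s}ar~\cite{Chen} proposed a distributed model of this process in continuous time, and determined its global behavior on rooted networks without dominant neighbors. Their proof, the only one of the full theorem that we know of, consists of six propositions, seven lemmas and four corollaries. It obtains invariance of the simplex from higher derivatives at the boundary, the equilibrium from a Perron vector and a concave optimization problem, and local stability from the spectrum of a Laplacian. Global convergence takes three further steps: an induction for the non-root agents, a change of variables and Moreau's consensus theorem~\cite{Moreau} for the roots, and a compactness argument that joins the two.

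Related models have been analyzed since then. Xia {\em et al.}~\cite{Xia} prove exponential convergence of the continuous-time model for switching, doubly stochastic weights, under connectivity and dwell-time conditions. Jia {\em et al.}~\cite{Jia} study the discrete-time model of~\cite{Xu}, and Ye {\em et al.}~\cite{Ye} apply contraction analysis to the DeGroot-Friedkin model. Closest in method to the present paper is the work of Askarzadeh {\em et al.}~\cite{Ask}, who use one-norm contraction and the Markov-Dobrushin coefficient for opinion models on strongly connected networks, mainly in discrete time. The one-norm is also a standard tool for compartmental systems and flow networks~\cite{Maeda,Como,Jaf}; in particular, the idea of following the one-norm of the velocity appears in~\cite{Maeda}. In the setting of~\cite{Chen}, the flow is not contractive on the whole simplex, and its limit may lie on the boundary.

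In this paper we derive the theorem of~\cite{Chen} from two short propositions. The first confines trajectories to a set on which all self-appraisals are below one half. Its inequality is a version of~\cite[Proposition~3]{Chen}, and we prove it afresh. The second is a decay estimate for a linear equation. It rests on the classical observation of Markov, Doeblin and Dobrushin that positive and negative mass cancel at a state which both can reach; see~\cite{Seneta}, and~\cite{Gorban} for continuous time. Our contribution is to show that these two facts suffice. Applied to the velocity, the linear estimate produces an equilibrium. Applied to the displacement from that equilibrium, it gives uniqueness, stability and convergence, for roots and non-roots together. We never solve the equilibrium equations, and we need no Perron-Frobenius theory, fixed point theorem, invariance principle or consensus theorem.

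Section~II recalls the model and states the theorem. Section~III constructs the confining set, and Section~IV proves the linear estimate and then the theorem. Section~V contains closing comments.

\section{The Model and the Main Result}

\subsection{Notation}

Let $G=(V,E)$ be a digraph without self-loops or multiple edges on the set of agents $V=\{1,\ldots,n\}$. If $i\to j\in E$, then $j$ is an {\it outgoing neighbor} of $i$. A {\bf root} is an agent who can be reached from every agent by a directed path. We write $V_r$ for the set of roots, and call $G$ {\bf rooted} if $V_r\neq\emptyset$. An outgoing neighbor of a root is a root, so no edge leaves $V_r$.

Let $e_1,\ldots,e_n$ be the standard basis of $\R^n$, and let $\one$ be the vector of ones. For $V'\subseteq V$, the convex hull of $\{e_i\mid i\in V'\}$ is written $\Sp[V']$. Thus $\Sp[V]$ is the unit simplex, and we reserve the word {\bf vertex} for the points $e_i$. A set is {\bf positive invariant} if every solution starting in it exists and stays in it for all $t\ge0$.

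Inequalities between matrices are entrywise, and $\|u\|_1:=\sum_i|u_i|$. If $A\ge0$ and each column of $A$ sums to $\sigma$, the triangle inequality gives
\begin{equation}\label{eq:norm}
\|Au\|_1\le\sigma\|u\|_1 .
\end{equation}

\subsection{The self-appraisal model}

Agent $i$ gives a weight $c_{ij}>0$ to each outgoing neighbor $j$; we put $c_{ij}=0$ if $i\to j\notin E$. Her self-appraisal $x_i$ obeys
\begin{equation}\label{MODEL}
\dot x_i=-g(x_i)+\sum_{j\neq i}c_{ji}\,g(x_j),\qquad g(s):=s(1-s),
\end{equation}
and the state space is $\Sp[V]$. In~\cite{Chen}, the sum represents the importance of agent $i$ to the others, and $g(x_i)$ their importance to her. Let $P$ be the matrix with entries $P_{ij}:=c_{ji}$. With $g$ acting entrywise, \eqref{MODEL} reads
$$
\dot x=f(x):=(P-I)g(x).
$$

\subsection{The main result}

We work throughout under the hypothesis of~\cite{Chen}.

\begin{Assumption}\label{asmp}
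The digraph $G$ is rooted, $\sum_j c_{ij}=1$ for all $i$, and $c_{ij}\le1/2$ for all $i,j$. In particular, every agent has at least two outgoing neighbors.
\end{Assumption}

It follows that $n\ge|V_r|\ge3$. It also follows that $\one^\top(P-I)=0$, so $\one^\top x$ is conserved. As in~\cite{Chen}, equilibria and stability are understood within the state space $\Sp[V]$.

\begin{theorem}[{\cite[Theorem~1]{Chen}}]\label{MAIN}
If Assumption~\ref{asmp} holds, then system~\eqref{MODEL} behaves as follows.
\begin{enumerate}
\item $\Sp[V]$ is positive invariant.
\item It has exactly $n+1$ equilibria in $\Sp[V]$: the $n$ vertices, which are unstable, and an exponentially stable point $x^*\in\Sp[V_r]$ with $0<x_i^*<1/2$ for all $i\in V_r$.
\item Every solution starting at a non-vertex point of $\Sp[V]$ converges to $x^*$.
\end{enumerate}
\end{theorem}

\begin{Remark}
The proof also shows that in part~3 we have $\|x(t)-x^*\|_1=O(\rho^t)$. The number $\rho<1$, given in~\eqref{eq:rho}, depends only on the weights. The implied constant depends also on $x(0)$.
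\end{Remark}

\section{Positive Invariant Sets}

This section shows that non-vertex trajectories end up in a region where $g$ is strictly increasing. Define
$$
\delta:=\frac1{2n},\qquad \alpha:=\frac{1-\delta}2,
$$
$$
Q:=\{x\in\Sp[V]\mid x_i\le\alpha\ \text{for all } i\in V\}.
$$

\begin{pro}\label{pro:Q}
Both $\Sp[V]$ and $Q$ are positive invariant. Every solution starting at a non-vertex point of $\Sp[V]$ enters $Q$ in finite time.
\end{pro}

\begin{proof}
Replace $g$ in~\eqref{MODEL} by the globally Lipschitz function $\max\{g,0\}$, and start in $\Sp[V]$. The solution of this modified system exists for all $t\ge 0$ and conserves $\one^\top x$. It has $\dot x_i\ge0$ whenever $x_i\le0$, so no coordinate becomes negative. It therefore stays in $\Sp[V]$, where the two systems agree, and so it is the solution of~\eqref{MODEL}.

Now let $x\in\Sp[V]$. From $c_{ji}\le1/2$, $\sum_{j\ne i}x_j=1-x_i$ and the Cauchy-Schwarz inequality, we get
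\begin{align*}
2f_i(x)&\le-2x_i(1-x_i)+\sum_{j\neq i}(x_j-x_j^2)\\
&\le(1-x_i)\Big(1-2x_i-\frac{1-x_i}{n}\Big).
\end{align*}
The last factor decreases in $x_i$, and at $x_i=\alpha$ it equals $\delta-\delta(1+\delta)=-\delta^2$. Hence
\begin{equation}\label{eq:repel}
f_i(x)\le-\tfrac12\delta^2(1-x_i)\qquad\text{whenever } x_i\ge\alpha .
\end{equation}
So a coordinate that is at most $\alpha$ stays at most $\alpha$, and $Q$ is positive invariant. If $x_i>\alpha$ throughout $[0,t]$, then~\eqref{eq:repel} gives
$$
1\ge1-x_i(t)\ge e^{\delta^2t/2}\,(1-x_i(0)).
$$
When $x(0)$ is not a vertex, this bounds $t$ for every $i$.
\end{proof}

\section{Global Convergence}

For $x,y\in Q$, define
$$
D_{x,y}:=\diag(1-x_1-y_1,\ldots,1-x_n-y_n).
$$
Its diagonal entries lie in $[\delta,1]$. Since $g(a)-g(b)=(1-a-b)(a-b)$, we have
\begin{equation}\label{eq:diff}
f(x)-f(y)=(P-I)D_{x,y}\,(x-y),
\end{equation}
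and the Jacobian of $f$ at $x$ is $(P-I)D_{x,x}$. We first study linear equations of this form, and then deduce the theorem.

\subsection{A linear estimate}

Fix a root $r$. A path of length $k\ge0$ from $j$ to $r$ makes $(P^k)_{rj}$ positive, so row $r$ of $\exp(\delta P)$ is positive. The columns of this nonnegative matrix sum to $e^\delta<e$. Thus the numbers
\begin{equation}\label{eq:rho}
\eta:=e^{-1}\min_{j\in V}\,[\exp(\delta P)]_{rj},\qquad \rho:=1-\eta
\end{equation}
lie in $(0,1)$.

\begin{pro}\label{pro:lin}
Let $D(t)$, $t\ge0$, be a continuous diagonal matrix with diagonal entries in $[\delta,1]$. If $\dot u=(P-I)D(t)u$ and $\one^\top u(0)=0$, then
$$
\|u(t)\|_1\le\rho^{\lfloor t\rfloor}\|u(0)\|_1\qquad\text{for all } t\ge0 .
$$
\end{pro}

\begin{proof}
Let $\Phi(t)$ be the transition matrix from time $0$ to time $t$. Its columns sum to one, because $\one^\top(P-I)=0$. The matrix $\Psi(t):=e^t\Phi(t)$ solves $\dot\Psi=M\Psi$, $\Psi(0)=I$, where
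$$
M:=(I-D)+PD\ge\delta P\ge0 .
$$
Bounding each term of its Picard series from below gives
\begin{align*}
\Psi(t)&=I+\sum_{k\ge1}\int_{t\ge s_1\ge\cdots\ge s_k\ge0}M(s_1)\cdots M(s_k)\,ds\\
&\ge\exp(t\delta P).
\end{align*}
Hence $\Phi(t)\ge0$, and $\|u(t)\|_1\le\|u(0)\|_1$ by~\eqref{eq:norm}. Moreover, every entry in row $r$ of $\Phi(1)$ is at least $\eta$. So $\Phi(1)-\eta e_r\one^\top$ is nonnegative, and its columns sum to $\rho$. Since $\one^\top u(0)=0$, \eqref{eq:norm} yields
$$
\|u(1)\|_1=\big\|\big(\Phi(1)-\eta e_r\one^\top\big)u(0)\big\|_1\le\rho\,\|u(0)\|_1 .
$$
The sum $\one^\top u$ remains zero, so both bounds can be restarted at each integer time. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{MAIN}}

\begin{proof}
Part~1 is contained in Proposition~\ref{pro:Q}, which also shows that $Q$ is nonempty.

{\it Existence of $x^*$.} Take one solution $x(t)$ in $Q$. Its velocity $u=\dot x$ satisfies $\one^\top u=0$ and $\dot u=(P-I)D_{x,x}u$. By Proposition~\ref{pro:lin}, $\dot x$ decays exponentially. Hence $x(t)$ has a limit $x^*\in Q$, and $f(x^*)=\lim\dot x(t)=0$. By~\eqref{eq:repel}, $x_i^*<\alpha<1/2$ for all $i$. In particular, $x^*$ is not a vertex, and $Q$ is a neighborhood of $x^*$ in $\Sp[V]$.

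{\it Stability and convergence.} Now take any solution $x(t)$ in $Q$. The displacement $u=x-x^*$ satisfies $\one^\top u=0$ and, by~\eqref{eq:diff}, $\dot u=(P-I)D_{x,x^*}u$. Proposition~\ref{pro:lin} gives
$$
\|x(t)-x^*\|_1\le\rho^{\lfloor t\rfloor}\|x(0)-x^*\|_1 .
$$
So $x^*$ is exponentially stable. Every non-vertex solution enters $Q$, so part~3 follows, with the rate $O(\rho^t)$.

{\it The other equilibria.} By part~3, $x^*$ is the only non-vertex equilibrium. Each vertex is an equilibrium, since $g(0)=g(1)=0$. It is unstable, since solutions starting arbitrarily close to it converge to $x^*$.

{\it The support of $x^*$.} No edge leaves $V_r$, so on $\Sp[V]$
$$
\frac{d}{dt}\sum_{i\in V_r}x_i=\sum_{j\notin V_r}\sum_{i\in V_r}c_{ji}\,g(x_j)\ge0 .
$$
The closed set $\Sp[V_r]$ is therefore positive invariant. It contains a non-vertex point, so by part~3 it contains $x^*$. Finally, $f_i(x^*)=0$ implies $g(x_i^*)\ge c_{ji}\,g(x_j^*)$. Thus if $x_j^*>0$ and $j\to i\in E$, then $x_i^*>0$. Some $x_j^*$ is positive, and every root can be reached from $j$. Hence $x_i^*>0$ for all $i\in V_r$, which finishes part~2.
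\end{proof}

\begin{Remark}
In~\cite{Chen}, stability is established in spectral form. This form also follows from Proposition~\ref{pro:lin}, with the constant matrix $D=D_{x^*,x^*}$: on the subspace $\one^\top u=0$, every eigenvalue of the Jacobian at $x^*$ has real part at most $\log\rho<0$.
\end{Remark}

\section{Conclusions}

Under Assumption~\ref{asmp}, the theorem of~\cite{Chen} reduces to one scalar inequality and one linear estimate. The two hypotheses have separate roles. The bound $c_{ij}\le1/2$ drives trajectories into $Q$, and the presence of a root makes the flow contract there. We make no claim about networks with dominant neighbors, for which~\eqref{eq:repel} can fail.

The argument also bears on time-varying weights, a direction proposed in~\cite{Chen}. Keep the rooted graph $G$ fixed, and let its edge weights $c_{ij}(t)$ be continuous, lie in $[\gamma,1/2]$ for some $\gamma>0$, and satisfy $\sum_jc_{ij}(t)=1$. The proof of Proposition~\ref{pro:Q} is unchanged. The proof of Proposition~\ref{pro:lin} applies once the positive entries of $P$ are replaced by $\gamma$ in~\eqref{eq:rho} and in the lower bounds for $M$ and $\Psi$. By~\eqref{eq:diff}, any two non-vertex trajectories then approach each other exponentially fast, whether or not they have a limit.

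\begin{thebibliography}{99}

\bibitem{DeGroot}
M.~H. DeGroot, ``Reaching a consensus,'' {\em J. Amer. Statist. Assoc.}, vol.~69, pp.~118--121, 1974.

\bibitem{DF}
P.~Jia, A.~MirTabatabaei, N.~E. Friedkin, and F.~Bullo, ``Opinion dynamics and the evolution of social power in influence networks,'' {\em SIAM Review}, vol.~57, pp.~367--397, 2015.

\bibitem{Xu}
Z.~Xu, J.~Liu, and T.~Ba\c{s}ar, ``On a modified DeGroot-Friedkin model of opinion dynamics,'' in {\em Proc. American Control Conference}, 2015.

\bibitem{Chen}
X.~Chen, J.~Liu, M.-A. Belabbas, Z.~Xu, and T.~Ba\c{s}ar, ``Distributed evaluation and convergence of self-appraisals in social networks,'' {\em IEEE Trans. Automat. Control}, vol.~62, 2017. Numbering follows arXiv:1503.08175.

\bibitem{Moreau}
L.~Moreau, ``Stability of continuous-time distributed consensus algorithms,'' arXiv:math/0409010, 2004.

\bibitem{Xia}
W.~Xia, J.~Liu, T.~Ba\c{s}ar, and X.-M. Sun, ``On convergence rate of a continuous-time distributed self-appraisal model with time-varying relative interaction matrices,'' arXiv:1703.05444, 2017.

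\bibitem{Jia}
P.~Jia, N.~E. Friedkin, and F.~Bullo, ``Opinion dynamics and social power evolution: A single-timescale model,'' arXiv:1712.02452, 2017.

\bibitem{Ye}
M.~Ye, J.~Liu, B.~D.~O. Anderson, C.~Yu, and T.~Ba\c{s}ar, ``Evolution of social power in social networks with dynamic topology,'' arXiv:1705.09756, 2017.

\bibitem{Ask}
Z.~Askarzadeh, R.~Fu, A.~Halder, Y.~Chen, and T.~T. Georgiou, ``Stability theory of stochastic models in opinion dynamics,'' arXiv:1706.03158, 2017.

\bibitem{Maeda}
H.~Maeda, S.~Kodama, and Y.~Ohta, ``Asymptotic behavior of nonlinear compartmental systems: Nonoscillation and stability,'' {\em IEEE Trans. Circuits Syst.}, vol.~25, pp.~372--378, 1978.

\bibitem{Como}
G.~Como, ``On resilient control of dynamical flow networks,'' arXiv:1701.03614, 2017.

\bibitem{Jaf}
S.~Jafarpour, P.~Cisneros-Velarde, and F.~Bullo, ``Weak and semi-contraction for network systems and diffusively-coupled oscillators,'' arXiv:2005.09774, 2020.

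\bibitem{Seneta}
E.~Seneta, {\em Non-negative Matrices and Markov Chains}, 2nd~ed. Springer, 1981.

\bibitem{Gorban}
A.~N. Gorban, ``Kinetic path summation, multi-sheeted extension of master equation, and evaluation of ergodicity coefficient,'' arXiv:1006.4128, 2010.

\end{thebibliography}

\end{document}
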